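# Parallel Maxflow in $O(\log^2 n)$ Time with High Probability on Random Digraphs with Arbitrary I.I.D. Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integer maxflow problem on a random directed graph with $n$ vertices. Its $m$ edges appear independently with probability $p$ and have independent capacities of law $X$ and mean $C$. Both $p$ and $X$ are arbitrary and may depend on $n$. Given one quantile of the capacity distribution, our randomized algorithm takes $O(\log^2 n)$ time on a CREW PRAM with $O(n^2)$ processors and unit-cost arithmetic. It returns an exact maxflow with probability $1-O(n^{-\gamma})$, for an absolute constant $\gamma>0$, and reports failure otherwise. With polynomially many processors this yields average time $O(\log^2 n+n^{-\gamma/2}\log C)$. If the capacities are at most $npC/(\kappa\log n)$, for a large constant $\kappa$, a deterministic version has average time $O(\log^2 n)$ on $m+n$ processors.

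## 1 Introduction

Sibeyn [18] gave a parallel maxflow algorithm with pseudo-polylog average time on random graphs that are not too sparse and have no exceptionally large capacities. We give a faster algorithm that succeeds with high probability without either restriction. This section describes the problem, the results and the structure of a random instance. Section 2 presents the algorithm and then analyses its procedures one by one. Section 3 derives the average time bounds. The appendices list the notation and the quoted theorems.

The machine is a CREW PRAM, whose processing units we call PUs. The input is a list of edges. Addition, comparison, multiplication and integer division take unit time on numbers whose length is logarithmic in $n$ and in the largest input number. We use sorting, prefix sums, pointer jumping, tree contraction and transitive closure as in [9]. The largest capacity is written $c_{\max}$.

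### 1.1 The maxflow problem

The vertex set is $V=\{1,\dots,n\}$, with $s=1$ and $t=n$. A *preflow* assigns to each edge a value between zero and its capacity. The *imbalance* of a vertex is its inflow minus its outflow. A *flow* is a preflow with zero imbalance outside $\{s,t\}$. We write $c(S,S')$ for the total capacity from $S$ to $S'$. A *cut* is a set $S$ that contains $s$ but not $t$, and its capacity is $c(S)=c(S,V\setminus S)$. A flow is maximum exactly when its value equals the capacity of some cut.

The problem is P-complete [7]. With polynomially bounded capacities it is in RNC [12, 15], and the recent NC algorithm for bipartite matching [5] removes the randomness. Scaling extends these results to larger capacities, at the price of a factor $\log c_{\max}$ in time. The known worst-case algorithms with modest work need polynomial time [4, 10].

For random instances, Karp, Motwani and Nisan [11] give sequential linear time algorithms under assumptions on the capacity distribution. Hochbaum [8] gives a sublinear, parallelizable algorithm for random graphs with unit capacities. The closest result to ours is [18]. It calls a pair $(X,p)$ *acceptable* if $np\ge\log^3 n$ and $X<(np)^{1/5}C$ with probability $1-n^{-\omega(1)}$. For such pairs it obtains the bound in the first row of the table below.

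### 1.2 Approach and results

For a general pair $(X,p)$ the mincut need not isolate $s$ or $t$, and the capacities can occupy very many scales. Three facts make the problem manageable.

- Some mincut has one side inside a small set $A\ni s$ or inside a small set $B\ni t$.
- The large edges inside these sets form trees. The other edges are either so variable that they break ties between cuts, or so uniform that the nearly minimal cuts are nested.
- The rest of the graph can carry whatever leaves $A$ to wherever it enters $B$.

This leads to the following plan.

1. Find $A$ and $B$.
2. Solve a small maxflow problem on each of them.
3. Join the large edges leaving $A$ to the large edges entering $B$ by disjoint paths.
4. Remove the remaining imbalance by proportional redistribution.
5. Round the result and check it against a cut.

We prove three results. The first two hold for every $(X,p)$. Their algorithms are randomized and receive one quantile of the capacity distribution, where the algorithm of [18] receives $p$ and $C$.

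- **Theorem 1.** For $\log n\le k\le n^\gamma$, time $O(\log^2n)$ and $m+nk^{O(1)}$ PUs suffice to find a maxflow, with failure probability $O(1/k)$.
- **Theorem 2.** With polynomially many PUs the average time is $O(\log^2n+n^{-\gamma/2}\log C)$. It is thus $O(\log^2 n)$ even for capacities of $n^{\gamma/2}$ bits.
- **Theorem 3.** If large capacities are rare, in the sense of condition (3) in Section 3.2, the average time is $O(\log^2n)$ on $m+n$ PUs.

| algorithm | resources | time | type |
|---|---|---|---|
| Sibeyn [18] | $n^2$ PUs | $(\log C+\log^4n)\log n/\log(np)$ | average, acceptable pairs |
| [12, 15] with scaling | $n^{O(1)}$ PUs | $\log^2n\cdot\log c_{\max}$ | worst case |
| van den Brand et al. [4] | $\tilde O(m+n^{1.5})$ work | $\tilde O(\sqrt n)$ | worst case, $c_{\max}=n^{O(1)}$ |
| Karczmarz, Pilarski [10] | $\tilde O(mn)$ work | $\tilde O(m)$ | worst case |
| Theorem 1 | $O(n^2)$ PUs | $\log^2n$ | all pairs, failure $O(n^{-\gamma})$ |
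| Theorem 1 | $m+n\log^{O(1)}n$ PUs | $\log^2n$ | all pairs, failure $O(1/\log n)$ |
| Theorem 2 | $n^{O(1)}$ PUs | $\log^2n+n^{-\gamma/2}\log C$ | average, all pairs |
| Theorem 3 | $m+n$ PUs | $\log^2n$ | average, under (3) |

Several ingredients are borrowed.

- Proportional redistribution of both excesses and deficits comes from [18].
- We bound $|A|$ by a version of Addario-Berry's Poisson Galton–Watson aggregation process [1] on the Poisson-weighted infinite tree [2].
- The local problems use abundant edges as in Orlin [16], Megiddo's greedy property [14], and an isolation argument in the style of [3, 15].
- Lists of nearest vertices go back to Spencer [19], and the rounding follows Cohen [6].

### 1.3 Graphs and properties

Let $X$ be a distribution on the positive integers. Let $Y$ have law $X$ with probability $p$ and be $0$ otherwise. In the class $\mathcal G(n,p,X)$, each pair $(u,v)$ with $u\ne v$, $u\ne t$ and $v\ne s$ gets an independent copy of $Y$ as its capacity.

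Fix an integer $k$ with $\log n\le k\le n^\gamma$, and put
$$\varepsilon=1/k,\quad K=k^3,\quad R=k^4,\quad d=k^7,\quad M=k^{16}.$$
The absolute constant $\gamma$ is chosen small enough for the finitely many inequalities of the form $k^{O(1)}\le n^{\Omega(1)}$ used below. We may assume that $k$, and hence $n$, exceeds any fixed constant, since otherwise a failure bound $O(1/k)$ says nothing. An event of probability $e^{-\Omega(k^2)}$ is *negligible*. A union of $n^{O(1)}$ negligible events has probability $O(1/k)$.

Let $D(x)=nP(Y\ge x)$. The quantile given to the algorithm is
$$w=\min\{x\in\mathbb Z_{\ge0}:D(x+1)\le d\}.$$
An edge is *heavy* if its capacity exceeds $w$, and all other pairs are *light*. Let $H$ be the graph of heavy edges. For $x>w$ let $H_x$ be the graph of edges of capacity at least $x$. Put
$$q(u,v)=\min\{c(u,v),w\},\qquad W=nE\min\{Y,w\}.$$
If $w>0$, then $W\ge wD(w)>dw$. Below, $J$ is the all-ones matrix and $\|\cdot\|$ is the Euclidean or spectral norm.

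**Lemma 1.** There is a constant $\kappa$ such that the following holds for any real $w>0$ with $W\ge\kappa w\log n$. With probability $1-O(n^{-4})$, every $Z\supseteq\{s,t\}$ with $|Z|\le W/(100w)$ satisfies, with $V^\circ=V\setminus Z$,
$$|q(v,V^\circ)-W|\le \tfrac W{20}\ \ (v\ne t),\qquad |q(V^\circ,v)-W|\le \tfrac W{20}\ \ (v\ne s),\tag{1}$$
$$\Big\|\,q|_{V^\circ\times V^\circ}-\tfrac{W}{|V^\circ|}J\Big\|\le \tfrac W{20}.\tag{2}$$

*Proof.* The random entries of $q$ lie in $[0,w]$, with mean $W/n$ and variance at most $wW/n$. Let $V'=V\setminus\{s,t\}$. Apply Theorem 5 to the sums $q(v,V')$ and $q(V',v)$, and to the matrix $q|_{V'\times V'}$. Each deviates from its mean by more than $W/100$ with probability at most $2ne^{-\Omega(W/w)}\le n^{-5}$.

The means of the sums are within $3W/n$ of $W$, and deleting $Z$ changes a sum by at most $|Z|w\le W/100$. This gives (1).

Passing to a submatrix does not increase the norm of the deviation. The mean of the submatrix is $(W/n)(J-I)$, which is within $W(1+|Z|)/n$ of $(W/|V^\circ|)J$. Since $W\le nw$, we have $|Z|\le n/100$, and (2) follows. ∎

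Call a heavy edge $(u,v)$ an *outlet* if $v$ reaches at least $M$ vertices, itself included, in $H_{c(u,v)}$. We define the following objects on the source side.

- $A$ is the set of vertices reachable from $s$ along heavy edges that are not outlets.
- $e_1,e_2,\dots$ are the heavy edges leaving $A$, with capacities $c_1,c_2,\dots$. All of them are outlets.
- $T_i$ consists of the first $M$ vertices reachable in $H_{c_i}$ from the head of $e_i$, ordered by distance and then by number.
- $\Phi_i$ is the set of out-neighbours of $T_i$ in $H_{c_i}$ that lie outside $T_i$.
- $\Sigma_s$ consists of $A\cup\bigcup_iT_i$ and all its out-neighbours in $H$.

Reversing all edges and starting from $t$ defines $B,e'_j,c'_j,T'_j,\Phi'_j,\Sigma_t$. Put $\Sigma=\Sigma_s\cup\Sigma_t$ and $\Omega=V\setminus\Sigma$.

**Definition 1.** An instance is *regular* if the following hold.

- **(R1)** $|A|,|B|\le K$, and all in- and out-degrees in $H$ are at most $2d$.
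- **(R2)** $\Sigma_s$ and $\Sigma_t$ are disjoint. The heavy edges inside $\Sigma$ consist precisely of an out-tree on $\Sigma_s$ rooted at $s$ and an in-tree on $\Sigma_t$ rooted at $t$.
- **(R3)** $D(c_i),D(c'_j)\ge1+\varepsilon$ and $|\Phi_i|,|\Phi'_j|\ge2dKR$ for all $i,j$.

By (R2), the sets $A$, $B$, $T_i\cup\Phi_i$ and $T'_j\cup\Phi'_j$ are pairwise disjoint.

**Lemma 2.** An instance of $\mathcal G(n,p,X)$ is regular with probability $1-O(1/k)$.

*Proof.* A degree above $2d$ in $H$ is negligible by Theorem 4. For the other conditions we expose the graph gradually.

*The exposure.* Initially $s$ and $t$ are *seen*. To *open* a vertex means to reveal its heavy edges to unseen vertices, with their capacities. Their heads then become seen.

Open $s$ and set $A=\{s\}$. While some revealed edge $(u,v)$ leaving $A$ is untested, test it as follows. Open the vertices reachable from $v$ along revealed edges of capacity at least $c(u,v)$, in order of distance and number, and stop after $M$ of them. If there are fewer than $M$, add them all to $A$. Abort if $|A|>K$ or if a vertex shows more than $2d$ edges. Afterwards do the same from $t$, with the edges reversed.

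Each side makes at most $2dK$ tests, so at most $\sigma=k^{O(1)}$ vertices are seen before the process ends or aborts. Finally reveal all remaining pairs of seen vertices. With probability at least $1-\sigma^2d/n$, none of them is heavy.

Suppose this happens and there was no abort. Then each opening revealed all heavy out-edges of its vertex (in-edges on the sink side), so each test decided correctly whether its edge is an outlet. In a test that found fewer than $M$ vertices, no traversed edge is an outlet: its head reaches, at that edge's capacity, only a subset of the vertices found. Hence the process has produced the sets defined above, the seen vertices form $\Sigma$, and (R2) holds.

*Comparison with a tree.* Consider the random tree in which the child edges of each vertex are labelled by an independent Poisson process of rate 1 on $(0,\infty)$. An edge with label $\lambda<D(w+1)$ is heavy and has capacity $\max\{x:D(x)>\lambda\}$.

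An opening in the graph reveals a binomial number of edges, with at least $n-\sigma$ trials of probability $D(w+1)/n$. This is within total variation distance $(d^2+d\sigma)/n$ of a Poisson variable of mean $D(w+1)$. The capacities have the same law in both models. So the two explorations can be coupled with explorations of two such trees, except with probability $k^{O(1)}/n$. It remains to analyse one tree. An abort caused by a large degree is again negligible.

*The size of $A$.* The *$x$-cluster* of a vertex is the set it reaches along labels at most $x$. For $x>1$, let $\theta(x)$ be the probability that this cluster is infinite. Let $\chi(x)$ be the expectation of its size times the indicator that it is finite. The standard formulas for Poisson branching processes are
$$1-\theta=e^{-x\theta},\qquad \chi=\frac{1-\theta}{1-x(1-\theta)}.$$
Differentiating the first gives $\chi=\theta'/\theta$. It also gives $x=1+\theta/2+\theta^2/3+\cdots$. Hence $\theta'\le2$, and $\varepsilon\le\theta(x_0)\le2\varepsilon$ at $x_0=1+\varepsilon$.

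Call an edge with label $\lambda$ *finite* if the $\lambda$-cluster of its head is finite. Let $\bar A$ be the set reachable from the root along finite edges. A heavy edge that is not an outlet is finite, so $A\subseteq\bar A$. Let $\mathcal E$ be the event that the $x_0$-cluster of the root is finite. On $\mathcal E$ this cluster lies in $\bar A$.

On the path to a vertex of $\bar A$, consider the edges whose labels exceed $x_0$ and all earlier labels. Let these labels be $\lambda_1<\dots<\lambda_j$. After the edge labelled $\lambda_i$, the path stays in the finite $\lambda_i$-cluster of its head until the next such edge. Given that cluster, the larger labels at its vertices still form independent Poisson processes, with independent subtrees below them. Therefore
$$E[|\bar A|;\mathcal E]\le\chi(x_0)\sum_{j\ge0}\frac1{j!}\Big(\int_{x_0}^\infty\chi\Big)^j=\frac{\chi(x_0)}{\theta(x_0)}\le\frac2{\varepsilon^2}.$$
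Thus $\mathcal E$ holds and $|\bar A|\le K$, except with probability $2\varepsilon+2/(\varepsilon^2K)=4/k$.

*Condition (R3).* Every edge on the path from the root to the tail of $e_i$ has capacity greater than $c_i$. Otherwise the smallest of them would be an outlet. So the root reaches at least $M>K$ vertices along labels below $D(c_i)$. On the event just described, this forces $D(c_i)>x_0$.

Consider any test at a capacity $x$ with $D(x)\ge1+\varepsilon$. Each vertex it opens has an independent Poisson number of children in $H_x$, of mean $D(x)$. If it opens $M$ vertices, the number of vertices it has reached but not opened is one plus the sum of these $M$ variables, minus $M$. By Theorem 4, the event that it opens $M$ vertices and this number is below $\varepsilon M/2$ is negligible. Since $\varepsilon M/2\ge2dKR$, (R3) follows. ∎

**Remark.** A successful exposure reveals nothing about the pairs inside $\Omega$, from $\Phi_i$ to $\Omega$, or from $\Omega$ to $\Phi'_j$. Conditionally on it, their capacities are still independent copies of $Y$.

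## 2 The maxflow algorithm

Let $\mathcal N_s$ be the network obtained by contracting $V\setminus A$ to a sink and deleting the edges that leave this sink. Define $\mathcal N_t$ symmetrically, contracting $V\setminus B$ to a source. Let $F_s$ and $F_t$ be their maxflow values. In a regular instance, a cut of either network is a cut of the whole graph with the same capacity. Any flow of value $F=\min\{F_s,F_t\}$ is therefore maximum. From now on $V^\circ=V\setminus(A\cup B)$.

> **Proc** MaxFlow$(c,k,w)$
>
> 1. Explore. {Computes the sets of Section 1.3; Lemma 3.}
> 2. Local. {Computes maxflows and mincuts of $\mathcal N_s$ and $\mathcal N_t$; Lemmas 4 and 5.}
> 3. Link. {Joins each $\Phi_i$ to each $\Phi'_j$ by disjoint paths; Lemma 6.}
> 4. Connect. {Builds a preflow of value $F$ with small imbalance, confined to $V^\circ$; Lemma 7.}
> 5. **if** $w>0$ **then** Balance. {Removes that imbalance; Lemma 8.}
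> 6. Round. {Makes the flow integral; Lemma 9.}
> 7. **if** the result is a flow whose value is the capacity of a cut from step 2 **then** return both **else** report failure.

*Figure 1: The algorithm. It also reports failure when a procedure cannot be completed within its time and processor bounds.*

**Theorem 1.** There are absolute constants $a,\gamma>0$ with the following property. Let $p$ and $X$ be arbitrary, and let $k$ be an integer with $\log n\le k\le n^\gamma$. Given an instance of $\mathcal G(n,p,X)$, the number $k$ and the quantile $w$, MaxFlow stops in $O(\log^2n)$ time on $m+nk^a$ PUs. It either returns an integral maxflow and a mincut, or reports failure. The probability of failure is $O(1/k)$, uniformly in $p$ and $X$.

*Proof.* Step 7 ensures that every returned answer is correct. By Lemmas 2 and 4, the instance is regular and both local networks satisfy the hypothesis of Lemma 5, except with probability $O(1/k)$. Lemmas 3, 5 and 6 then show that steps 1–3 succeed, except with probability $O(1/k)$.

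If $w>0$, then $W/w>k^7$, so Lemma 1 applies with $Z=A\cup B$. Lemmas 7 and 8 then produce a flow of value $F$. If $w=0$, Lemma 7 alone does so. Lemma 9 makes this flow integral. The resource bounds are those of the lemmas. ∎

We take $\gamma\le1/a$, so that $k=\lfloor n^\gamma\rfloor$ requires $O(n^2)$ PUs. In the lemmas below, *within budget* means in $O(\log^2n)$ time on $m+nk^{O(1)}$ PUs.

### 2.1 Explore

The *nearest list* of a vertex consists of the first $M$ vertices it reaches, ordered by distance and number, together with their distances. If it reaches fewer than $M$, the list contains them all.

**Lemma 3.** In a digraph with out-degrees at most $2d$, all nearest lists can be computed within budget. For a regular instance, so can all the sets of Section 1.3.

*Proof.* Suppose we know the lists restricted to distance $h$. Let $z$ be in the list of $v$, and let $u$ lie on a shortest path from $v$ to $z$. Then $u$ is in the list of $v$. Also $z$ is in the list of $u$, since any vertex preceding $z$ for $u$ precedes it for $v$. We therefore get the lists for distance $2h$ by merging the lists of the members of each list and keeping the best $M$ entries. This takes $O(\log M)$ rounds of sorting $nM^2$ items.

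To recognize outlets, run the same merging in $H$ with widths in place of distances. The width of a path is its smallest capacity, each vertex lists itself with infinite width, and we keep the $M$ widest entries.

The following invariant holds for every $x>w$. The entries of width at least $x$ are reachable in $H_x$, and either there are $M$ of them or they include all vertices within distance $h$ in $H_x$. Merging preserves this with $2h$ in place of $h$: either one of the relevant lists already supplies $M$ such entries, or all of them are complete. Once $h\ge M$, an edge $(u,v)$ is an outlet exactly when $v$ lists $M$ entries of width at least $c(u,v)$.

Since $|A|<M$, the set $A$ is the nearest list of $s$ among the heavy edges that are not outlets. Each $T_i$ is a nearest list in $H_{c_i}$, and there are at most $2dK$ of these. The other sets are neighbourhoods. The sink side is symmetric. ∎

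### 2.2 Local

We treat $\mathcal N_s$; the network $\mathcal N_t$ is symmetric. Call the sink $z$. The *exit* of $v\in A$ is the edge $(v,z)$, of capacity $c(v,V\setminus A)$. The heavy edges inside $A$ form an out-tree. Let $\mu$ be the largest light capacity inside $A$, or $0$ if there is none.

Call $\mathcal N_s$ *nested* if $\mu=0$, or if both of the following hold:

- every exit has capacity at least $\mu$;
- the cuts of capacity at most $F_s+\mu/8$ form a chain under inclusion.

**Lemma 4.** Condition on $H$ and its capacities, and suppose the instance is regular. Then $\mathcal N_s$ is nested with probability $1-O(K^2n^{-1/4})$.

*Proof.* The conditioning determines $A$. The light capacities are independent, with the law $\nu$ of $Y$ given $Y\le w$. Each exit contains at least $n/2$ light pairs.

Put $\rho=n^{-1/2}$, and let $\alpha\ge0$ be the least integer with $\nu((\alpha,\infty))\le\rho$. Then $\nu([\alpha,\infty))\ge\rho$. Except with probability $K^2\rho+K(1-\rho)^{n/2}$, we have $\mu\le\alpha$ and every exit has capacity at least $\alpha$. This settles the case $\alpha=0$. For $\alpha>0$ there are two cases.

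*Case 1: $\nu([0,\alpha/2])<\rho$.* Except with further probability $K^2\rho$, every ordered pair in $A\setminus\{s\}$ has capacity at least $\mu/2$. For incomparable cuts $S,S'$ we get
$$c(S)+c(S')=c(S\cap S')+c(S\cup S')+c(S\setminus S',S'\setminus S)+c(S'\setminus S,S\setminus S')\ge2F_s+\mu.$$
So they cannot both have capacity at most $F_s+\mu/8$.

*Case 2: $\nu([0,\alpha/2])\ge\rho$.* Every closed interval of length $\alpha/4$ misses $[0,\alpha/2]$ or $[\alpha,\infty)$, and so has mass at most $1-\rho$. For $v\in A\setminus\{s\}$ put
$$\delta_v=\min_{S\ni v}c(S)-\min_{S\not\ni v}c(S),$$
where $S$ ranges over the cuts of $\mathcal N_s$. This is the exit capacity of $v$ plus a quantity independent of it. Theorem 6 gives $P(|\delta_v|\le\alpha/8)=O(n^{-1/4})$.

Two distinct cuts of capacity at most $F_s+\alpha/8$ would differ in some $v$, and would force $|\delta_v|\le\alpha/8$. So there is only one such cut, except with probability $O(Kn^{-1/4})$. ∎

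**Lemma 5.** If the instance is regular and $\mathcal N_s$ is nested, an exact maxflow and a mincut of $\mathcal N_s$ can be found within budget with probability at least $1-1/n$.

*Proof.* There are three stages. All flow values will be multiples of $K^{-10}$.

*Stage 1: the tree.* Ignore the light edges inside $A$. Send $\mu/K$ from $s$ along the tree through each exit. This is feasible because tree edges and exits have capacity at least $\mu$. Subtract this flow from the capacities.

Number the exits. Let $\phi_j$ be the maxflow value for the reduced capacities when only the first $j$ exits are available. The amount a vertex can pass on is its available exit capacity plus, for each child, the minimum of the edge capacity and the amount that child can pass on. Tree contraction therefore computes all $\phi_j$ in parallel.

Route a further $\phi_j-\phi_{j-1}$ through exit $j$. To see that this is feasible, make the exits available one at a time and augment. Augmenting paths never decrease the flow on an exit, and the total on the earlier exits is already maximum.

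We now have a maxflow of the tree with its exits, since every path from $s$ to $z$ has a saturated edge. If $\mu=0$ this is a maxflow of $\mathcal N_s$. Otherwise its value is at least $F_s-K^2\mu$.

*Stage 2: one rounded problem.* Restore the light edges and form the residual network. Omit the edges leaving $z$, cap the capacities at $K^2\mu$, and round them down to multiples of $\mu/K^{10}$. After scaling, they are integers of size at most $K^{12}$. Solve this problem by $O(\log n)$ parallel applications of Theorem 7, and add the solution to the flow.

Capping does not change the residual maxflow value, and a cut has at most $K^2$ edges. So the value still missing is
$$g\le\mu/K^8.$$
Every exit still carries at least $\mu/K$.

*Stage 3: exact completion.* Let $r$ denote the residual capacities, now including the edges leaving $z$. Call an edge *abundant* if $r\ge\Delta=\mu/K^3$. In this stage, reachability refers to abundant edges.

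The sink reaches every vertex, because of the flow on the exits. Also every $v$ reaches $s$. Otherwise the set reached from $v$ contains neither $s$ nor $z$. It sends at least $\mu/K$ to $z$, so some pair carries net flow at least $\Delta$ into it. The reverse edge is then abundant and leaves the set, a contradiction.

Call a nonempty proper subset of $A\cup\{z\}$ *closed* if no abundant edge leaves it. By the last paragraph, every closed set is a cut. Its residual capacity is at most $K^2\Delta\le\mu/8$, so its capacity is at most $F_s+\mu/8$. Hence the closed sets form a chain, and of any two vertices one reaches the other. Since $g<\Delta$, the source does not reach $z$.

Using a transitive closure, order the vertices as $v_0=s,v_1,\dots,v_{|A|}=z$ so that later vertices reach earlier ones. The closed sets are the proper prefixes that do not split a strong component. A mincut has residual capacity $g<\Delta$, so it is closed. We can thus compute $g$ as the least residual capacity of a closed prefix.

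On every residual edge from an earlier component to a later one, send $\min\{r,g\}$. None of these edges is abundant. Let $y_i$ be the amount thus sent out of $\{v_0,\dots,v_i\}$, minus $g$. Then $|y_i|\le K^2g$, and $y_i\ge0$ if the prefix is closed.

- If $y_i\ge0$, send $y_i$ from $v_{i+1}$ to $v_i$ along a shortest abundant path.
- If $y_i<0$, these two vertices are in the same component. Send $-y_i$ from $v_i$ to $v_{i+1}$ along a shortest abundant path.

An abundant edge receives at most $K^3g<\Delta$ in total. The net amount added out of every proper prefix is exactly $g$. So we have added a feasible flow of value $g$, and the result is maximum.

In all cases, the vertices reachable from $s$ in the final residual network form a mincut. ∎

### 2.3 Link

**Lemma 6.** Except with probability $O(1/k)$, Link finds within budget vertex-disjoint paths $P_{ij}$, one for each pair $(i,j)$, with the following properties. The path $P_{ij}$ runs from $\Phi_i$ to $\Phi'_j$, its interior lies in $\Omega$, and all its capacities are at least $\min\{c_i,c'_j\}$.

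*Proof.* Condition on a successful exposure in Lemma 2. Each index takes at most $2dK$ values. By (R3) we can choose, in order of vertex number, pairwise disjoint sets $G_{ij}\subseteq\Phi_i$ and $G'_{ij}\subseteq\Phi'_j$ of size $R$.

Let $\Gamma_{ij}$ consist of the edges of capacity at least $\min\{c_i,c'_j\}$ that go from $G_{ij}$ to $\Omega$, lie inside $\Omega$, or go from $\Omega$ to $G'_{ij}$. By the remark after Lemma 2, they are present independently with probability $D/n$, where $D=D(\min\{c_i,c'_j\})\in[1+\varepsilon,d]$.

Put $L=\ln n/\ln D$, so that $50\le L\le2k^2$. Call a path from $G_{ij}$ to $G'_{ij}$ in $\Gamma_{ij}$ *short* if it has at most $1.2L$ edges.

*Short paths exist.* Search breadth-first from $G_{ij}$ into $\Omega$ until a generation has at least $n^{0.51}$ vertices, and retain $\lceil n^{0.51}\rceil$ vertices of that generation. Then do the same backwards from $G'_{ij}$, avoiding all vertices retained by the first search.

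Within the first $L$ generations, fewer than $n^{0.6}$ vertices are ever unavailable. A generation of size $y\in[R,n^{0.51})$ is therefore followed by one of binomial size, with mean at least
$$(n-n^{0.6})\big(1-(1-D/n)^y\big)\ge(1-\varepsilon/40)Dy.$$
Since $\varepsilon^2R=k^2$, outside a negligible event that size is at least $(1-\varepsilon/20)Dy\ge D^{0.9}y$. So each search ends within $0.57L+1$ generations.

The at least $n^{1.02}$ pairs from the last forward generation to the last backward generation are unrevealed. The event that none is an edge is negligible. This gives a path of length at most $1.14L+3\le1.2L$.

*Short paths of different pairs are disjoint.* Suppose that short paths $P,P'$ of two different pairs meet, and let their parameters be $D,D'$. They can meet only in $\Omega$. Take the part of $P'$ up to its first vertex on $P$ and the part from its last vertex on $P$, of lengths $\ell_1,\ell_2\ge1$. These parts and $P$ have no edges in common.

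If $P$ has length $\ell$, the expected number of such configurations is at most
$$\frac{R^2D^\ell}{n}\cdot\frac{R\ell D'^{\,\ell_1}}{n}\cdot\frac{R\ell D'^{\,\ell_2}}{n}\le R^4\ell^2n^{-0.6},$$
because $D^\ell$ and $D'^{\,\ell_1+\ell_2}$ are at most $n^{1.2}$. Summing over the lengths and the two pairs gives $k^{O(1)}n^{-0.6}=O(1/k)$.

*Short paths can be found.* If $D\ge2$, put $h=1$. Otherwise put $h=\lfloor1/(D-1)\rfloor\le k$. In both cases $1.2L\le5h\ln n$.

We claim that every out-ball of radius $h$ in $\Gamma_{ij}$ has at most $M$ vertices, outside a negligible event. For $D\ge2$ this follows from the degree bound. For $D<2$, induction with Theorem 4 bounds generation $\ell\le h$ by $R((1+\varepsilon)D)^\ell\le e^2R$, and $(k+1)e^2R\le M$.

Compute the nearest lists of $\Gamma_{ij}$. Treat each entry as a shortcut whose length is the listed distance. A shortest path from $G_{ij}$ to $G'_{ij}$ is covered by at most $\lceil5\ln n\rceil$ shortcuts. That many rounds of Bellman–Ford find such a sequence, in $O(\log n)$ time per round. Each shortcut is expanded by pointer jumping inside the list of its tail.

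The resulting paths are shortest, hence short, hence disjoint. ∎

### 2.4 Connect and Balance

**Lemma 7.** Suppose that the instance is regular, that Local and Link have succeeded, and that (1) holds if $w>0$. Then Connect builds within budget a preflow with these properties.

- It sends $F$ out of $s$ and into $t$, and is balanced at all other vertices of $A\cup B$.
- It leaves capacity at least $q(u,v)$ unused on each edge $(u,v)$ inside $V^\circ$.
- Its imbalance vector $b$ on $V^\circ$ has sum zero and satisfies $\|b\|\le W/10$.

*Proof.* By symmetry assume $F=F_s\le F_t$. Let $f,f'$ be the two local maxflows, with the flow on contracted edges distributed over the original edges by prefix sums. The flow $f$ saturates all edges from $s$ to $V\setminus A$, because they cross every cut of $\mathcal N_s$. Likewise $f'$ saturates all edges from $V\setminus B$ to $t$.

The restriction of $f$ to the edges from $A$ to $t$ is a flow in $\mathcal N_t$ of value at most $F$. Replace $f'$ by a convex combination of $f'$ and this restriction that has value $F$. We still have $f'\ge f$ on the edges from $A$ to $t$.

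*Combining the local flows.* The two flows overlap only on edges from $A$ to $B$. These are light by (R2), and we assign them $\max\{f,f'\}$. This leaves the totals at $s$ and $t$ unchanged. It may create a deficit of at most $Kw$ at each other vertex of $A$, and an excess of at most $Kw$ at each other vertex of $B$.

Draw each deficit from $V^\circ$ and send each excess to $V^\circ$, in proportion to $q$. The edges used for this carried no flow so far. By (1) and $W\ge dw$, the amounts on them do not exceed $q$. Now only $V^\circ$ has imbalances, and their sum is zero.

*The part up to $w$.* On each edge between $A\cup B$ and $V^\circ$, split the flow into the part up to $w$ and the surplus above $w$. The first parts contribute a vector $b^0$ to the imbalance. It is a signed sum of at most $4K$ vectors, each dominated by a row or column of $q$ on $V^\circ$. By (1),
$$\|b^0\|_1\le5KW,\qquad\|b^0\|\le4K\sqrt{1.05\,wW}\le5W/\sqrt k.$$

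*The surpluses.* These occur only on the edges $e_i$ and $e'_j$. Call them $x_i\le c_i-w$ and $y_j\le c'_j-w$, with sums $\bar x$ and $\bar y$. Since the total imbalance is zero, $|\bar x-\bar y|\le5KW$.

Unless both sums vanish, send $x_iy_j/\max\{\bar x,\bar y\}$ from the head of $e_i$ to the tail of $e'_j$. The route goes through the tree on $T_i\cup\Phi_i$, along $P_{ij}$, and through the tree on $T'_j\cup\Phi'_j$. Spread what remains of $x_i$ evenly over $T_i$ along its tree. Draw what remains of $y_j$ evenly from $T'_j$ along its tree.

The remainders total $|\bar x-\bar y|$, so they contribute norm at most $5KW/\sqrt M$. Hence $\|b\|\le W/10$ for large $k$. If $w=0$, all these bounds are zero and $b=0$.

The trees and paths are edge-disjoint. A tree edge carries at most $x_i$ or $y_j$, and an edge of $P_{ij}$ carries at most $\min\{x_i,y_j\}$. So each of these edges has capacity at least $w$ left. ∎

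**Lemma 8.** Suppose that $W>0$ and that (1) and (2) hold. Any imbalance $b$ on $V^\circ$ with sum zero and $\|b\|\le W/10$ can be removed by adding at most $q(u,v)$ on each edge inside $V^\circ$. This takes $O(\log^2n)$ time on $m+n$ PUs and requires only $q$ and $b$ as input.

*Proof.* Let $\tau$ be the largest entry of $q$ on $V^\circ$, divided by $n^2$. Then $0.95W/n^3\le\tau\le1.05W/n^2$. Obtain $Q$ by deleting the entries below $\tau$. Its row and column sums are within $W/10$ of $W$, and $E=Q-(W/|V^\circ|)J$ has norm at most $W/10$.

In one *round*, every vertex with an excess sends it over its out-edges in proportion to $Q$. Every vertex with a deficit draws it over its in-edges in proportion to $Q$.

Let $x=x^+-x^-$ be the imbalance before a round. Define $y_u=Wx_u^+/Q(u,V^\circ)$ and $z_u=Wx_u^-/Q(V^\circ,u)$. Since $Jx=0$, the new imbalance is
$$x'=\frac{Q^Ty-Qz}{W}=\frac{J}{|V^\circ|}\big((y-x^+)-(z-x^-)\big)+\frac{E^Ty-Ez}{W}.$$
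We have $\|y-x^+\|\le\|x^+\|/9$ and $\|y\|\le10\|x^+\|/9$, and the same for $z$ and $x^-$. Thus
$$\|x'\|\le\tfrac29\big(\|x^+\|+\|x^-\|\big)\le\tfrac13\|x\|.$$
A round adds at most $\frac{20}{9}\|x\|Q(u,v)/W$ to the edge $(u,v)$. All rounds together therefore add at most $Q(u,v)/3$. After $4\lceil\log_2n\rceil$ rounds, $\|x\|_1\le\tau/2$.

The support of $Q$ is strongly connected, with diameter $O(\log n)$. To see this, apply the rounds to a unit excess at $u$ and a unit deficit at $v$. As long as the out-ball of $u$ and the in-ball of $v$ of radius $j$ are disjoint, nothing cancels, and the $\ell_1$-norm after $j$ rounds is 2. But this norm is at most $\sqrt{2n}\,3^{-j}$.

Choose a root and build a breadth-first in-tree and out-tree in this support. Send the remaining excesses to the root, and from there to the deficits. This adds at most $\|x\|_1\le\tau/2\le Q(u,v)/2$ to any edge used. Each round and each tree level takes $O(\log n)$ time. ∎

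### 2.5 Round

So far Connect and Balance were described in exact arithmetic. We now implement them with short numbers and obtain an integral result.

**Lemma 9.** It suffices to compute the values in Connect and Balance to $O(\log n)$ binary places. An integral flow of value $F$ can then be recovered in $O(\log^2n)$ time on $m+n$ PUs.

*Proof.* Each value in Connect is a sum of polynomially many rationals with $O(\log(nc_{\max}))$ bits. Each term can be evaluated to any prescribed inverse polynomial absolute error.

A round of Balance does not increase the $\ell_1$-distance between two imbalance vectors, and the edge values it adds differ by at most that distance. The final tree values are sums of positive or negative parts of imbalances. So $O(\log n)$ binary places suffice to get every edge value within $n^{-4}$ of the exact flow. Clip the values to their capacity intervals.

Add an edge $(t,s)$ carrying the integer $F$. Add a new vertex, with auxiliary edges that absorb all remaining imbalances. We now have a circulation, and the total on the auxiliary edges is less than 1.

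Suppose all values are multiples of $2^{-j}$, with $j\ge1$. The edges whose values are odd multiples have even degree at every vertex, ignoring directions. Pair them at each vertex to form closed trails. Push $2^{-j}$ around each trail, in a direction that does not increase the auxiliary total. This takes $O(\log n)$ time and makes all values multiples of $2^{-j+1}$. No value crosses an integer, and integral values do not change.

After $O(\log n)$ such steps the circulation is integral and respects the capacities. The auxiliary total is still below 1, so it is zero. ∎

## 3 Extensions

Adding a fallback gives algorithms that always return a maxflow. We bound their average time $T_{\rm av}$, failed instances included.

### 3.1 Average time for all pairs

**Theorem 2.** Let $p$ be arbitrary and let $X$ have finite mean $C$. Given the quantile $w$ for $k=\lfloor n^\gamma\rfloor$, a randomized algorithm with $n^{O(1)}$ PUs finds an integral maxflow of an instance of $\mathcal G(n,p,X)$ in average time
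$$T_{\rm av}=O\big(\log^2n+n^{-\gamma/2}\log C\big).$$

*Proof.* Run MaxFlow, and use capacity scaling if it fails. Each scaling phase introduces one more bit of the capacities and doubles the previous flow. The missing value is then at most $n^2$, so the residual capacities can be capped at $n^2$. By Theorem 7, a phase takes expected time $O(\log^2n)$.

It remains to bound the number of phases, which may be correlated with failure. Markov's inequality gives $P(c_{\max}>2^yn^3C)\le2^{-y}/n$. So the expected excess of $\log_2c_{\max}$ over $\log_2(n^3C)$ is $O(1/n)$. The expected number of phases executed is therefore $O(n^{-\gamma}\log(nC)+1/n)$, and the bound follows. ∎

### 3.2 Average time with a linear number of processors

**Theorem 3.** There is an absolute constant $\kappa$ with the following property. Suppose that some real $w>0$ satisfies
$$P(X>w)\le n^{-5},\qquad np\,E\min\{X,w\}\ge\kappa w\log n.\tag{3}$$
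Then a deterministic algorithm, which is told nothing about $p$, $X$ or $w$, finds an integral maxflow of an instance of $\mathcal G(n,p,X)$ with $T_{\rm av}=O(\log^2n)$ on $m+n$ PUs.

*Proof.* Saturate all edges leaving $s$ and all edges entering $t$. Keep the edge $(s,t)$ saturated, and scale down the other edges on the side with the larger total until the two totals agree. Apply Balance on $V^\circ=V\setminus\{s,t\}$ with the actual capacities, then Round, then check the result. If this fails, run Karzanov's sequential $O(n^3)$ algorithm [13].

With probability $1-O(n^{-3})$, no capacity exceeds $w$ and Lemma 1 holds with $Z=\{s,t\}$. In that case $q=c$, and the initial imbalance has norm at most $2\sqrt{1.05\,wW}\le W/10$. Lemmas 8 and 9 give an integral flow that saturates the cut at $s$ or the cut at $t$. The fallback contributes $O(1)$ to the average time. ∎

Condition (3) holds whenever $X\le npC/(\kappa\log n)$. It thus allows densities down to $np=\Theta(\log n)$.

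For large $n$ it also holds for an acceptable pair of [18], with $w=(np)^{1/5}C$, provided the values above $w$ contribute at most half of the mean. Indeed, $np\,E\min\{X,w\}/w$ is then at least $\frac12\log^{2.4}n$. A proviso of this kind is also needed for the concentration estimates in Lemma 2 of [18].

## 4 Conclusion

For every edge probability and every capacity distribution, given one quantile, a maxflow of a random digraph can be found in $O(\log^2n)$ time on $O(n^2)$ PUs with polynomially small failure probability. The average time is $O(\log^2n)$ on polynomially many PUs when $\log C\le n^{\gamma/2}$, and on $m+n$ PUs under (3).

We have not proved a polylog average time on $n^2$ PUs for all pairs $(X,p)$, because our failure probability is too large to pay for the known fallbacks. That question remains open. We have made no attempt to optimize $a$ or $\gamma$, and we have not treated the undirected and fixed-edge-count models of [18].

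## A Notation

| symbol | meaning |
|---|---|
| $Y$, $D(x)$ | capacity of a pair; $nP(Y\ge x)$ |
| $\varepsilon,K,R,d,M$ | $k^{-1},k^3,k^4,k^7,k^{16}$ |
| $w,q,W$ | heaviness threshold; $\min\{c,w\}$; $nE\min\{Y,w\}$ |
| $H,H_x$ | heavy edges; edges of capacity at least $x$ |
| $A,B,V^\circ$ | local sets at $s$ and $t$; the remaining vertices |
| $e_i,T_i,\Phi_i$ | a heavy edge leaving $A$; its tree; the boundary of that tree |
| $\Sigma,\Omega$ | seen and unseen vertices |
| $\mathcal N_s,\mathcal N_t,F_s,F_t$ | local networks and their maxflow values |

## B Background theorems

**Theorem 4 (Chernoff).** Let $S$ be binomial or Poisson, and let $0<\delta\le1$. If $ES\le y$, then $P(S\ge(1+\delta)y)\le e^{-\delta^2y/3}$. If $ES\ge y$, then $P(S\le(1-\delta)y)\le e^{-\delta^2y/2}$.

**Theorem 5 (matrix Bernstein, [20, Theorem 1.6]).** Let $Z_i$ be independent real $N\times N$ matrices with mean zero and $\|Z_i\|\le w$. Suppose that $\sum EZ_iZ_i^T$ and $\sum EZ_i^TZ_i$ have norm at most $v$. Then for $y\ge0$,
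$$P\Big(\Big\|\sum Z_i\Big\|\ge y\Big)\le2N\exp\Big(-\frac{y^2/2}{v+wy/3}\Big).$$

**Theorem 6 (Kolmogorov–Rogozin [17]).** Let $\xi_1,\dots,\xi_N$ be independent, and let $\lambda,\rho>0$. Suppose each $\xi_i$ lies in any given closed interval of length $\lambda$ with probability at most $1-\rho$. Then their sum lies in any given such interval with probability $O((N\rho)^{-1/2})$, with an absolute implied constant.

**Theorem 7 ([12, 15]).** Consider a network with $N$ vertices and integer capacities at most $N^{O(1)}$. An integral maxflow can be found with probability at least $1/2$ in $O(\log^2N)$ time on $N^{O(1)}$ PUs. Success can be checked within the same bounds, by residual reachability.
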